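\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\ou}{\overline{u}}
\newcommand{\of}{\overline{f}}

\begin{document}

\title[Quasi-static tracking for the GBHE]{A short proof of quasi-static tracking of steady states for the generalized Burgers--Huxley equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the generalized Burgers--Huxley equation (GBHE) on $(0,1)$, with homogeneous Dirichlet conditions and a control acting on an interior subinterval. Patel, Biswas and Bapu proved that two steady states in the same connected component are joined by a path of steady states which, for small $\epsilon$, the system can follow in time $1/\epsilon$ with error $O(\epsilon)$ in $H_0^1(0,1)$. We give a short, self-contained proof of this theorem. The path is cut into a number of pieces that does not depend on $\epsilon$, and the linearized operator is frozen on each piece. A projection onto functions supported in the control region supplies a finite-rank feedback, and one contraction argument gives both the solution and the error bound. The proof needs no eigenfunction perturbation theory, Lyapunov matrix equation, Leray--Schauder theorem or earlier controllability result.

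\smallskip
\noindent\textit{Keywords.} Generalized Burgers--Huxley equation; Steady states; Quasi-static deformation; Finite-rank feedback; Contraction principle

\noindent\textit{2020 Mathematics Subject Classification.} 93B05, 93B52, 93C20, 35K57
\end{abstract}

\maketitle

\section{Introduction}

The generalized Burgers--Huxley equation (GBHE) couples diffusion with a convection term of Burgers type and a polynomial reaction term. With a control $f$ acting on $\omega:=(b,c)$, where $0<b<c<1$, it reads
\begin{equation}\label{eq:system}
\begin{cases}
u_t=u_{xx}-\alpha u^\delta u_x+\beta u(1-u^\delta)(u^\delta-\gamma)+\chi_\omega f,&\text{in }(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0,&t\in(0,T),\\
u(0,x)=u_0(x),&x\in(0,1).
\end{cases}
\end{equation}
Throughout, $\alpha,\beta,\gamma>0$ and the integer $\delta\ge1$ are arbitrary, and $\chi_\omega$ is the indicator function of $\omega$. We abbreviate
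\[
F(s):=\beta s(1-s^\delta)(s^\delta-\gamma),\qquad \mcN(v):=-\alpha v^\delta v_x+F(v).
\]

Coron and Tr\'elat \cite{CT} steered a semilinear heat equation between steady states by moving slowly along a path of such states while stabilizing the error. This method of quasi-static deformation was applied to the FitzHugh--Nagumo system in \cite{CBD}, and to \eqref{eq:system} by Patel, Biswas and Bapu \cite{PBB}. The latter authors also showed that \eqref{eq:system} is not approximately controllable between arbitrary states. This article concerns their main result, the positive one, whose statement needs the following notion.

\begin{dfn}[Steady state]
A steady state of \eqref{eq:system} is a function $u\in C^2([0,1])$ such that
\[
u_{xx}+\mcN(u)=0\quad\text{in }(0,b)\cup(c,1),\qquad u(0)=u(1)=0.
\]
The steady states form a subset $\mcS$ of $C^2([0,1])$, which carries the induced topology.
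\end{dfn}

\begin{thm}[{\cite[Theorem 1.5]{PBB}}]\label{thm:main}
Suppose that $u_0$ and $u_1$ belong to one connected component of $\mcS$. Then there are a path $\ou\in C^1([0,1];C^2([0,1]))$ with values in $\mcS$, going from $\ou(0)=u_0$ to $\ou(1)=u_1$, and constants $\epsilon_0^*,C>0$ with the following property. For each $\epsilon\in(0,\epsilon_0^*]$, some control $f\in L^2((0,1/\epsilon)\times(0,1))$ produces a solution $u$ of \eqref{eq:system} with
\begin{equation}\label{eq:tracking}
\sup_{0\le t\le1/\epsilon}\|u(t)-\ou(\epsilon t)\|_{H_0^1(0,1)}\le C\epsilon.
\end{equation}
Consequently, to each $\widehat\delta>0$ corresponds a time $T_{\widehat\delta}>0$ such that, whenever $T\ge T_{\widehat\delta}$, some $f\in L^2((0,T)\times(0,1))$ achieves $\|u(T)-u_1\|_{H_0^1(0,1)}\le\widehat\delta$.
\end{thm}

The proof in \cite{PBB} expands the error in the eigenfunctions of the linearization at the moving point $\ou(\epsilon t)$. It therefore has to differentiate the eigenfunctions, the spectral projection and the inner product along the path. It then shifts the unstable poles, solves a Lyapunov matrix equation, constructs the closed-loop solution by the Leray--Schauder theorem, and derives a nonlinear differential inequality for a time-dependent Lyapunov functional. Another known way of following a path of steady states is the staircase method \cite{PZ,PTZ}. Its iteration is short, but it takes as input a local exact controllability theorem, which is usually obtained from Carleman estimates.

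Our proof starts from the observation that \eqref{eq:tracking} is local along the path. Suppose that on each sufficiently short piece of the path, a small initial error of size $e$ leads to an error $O(e+\epsilon)$. The number of pieces needed to cover the path does not depend on $\epsilon$, so losing a constant factor on each of them is harmless. On a short piece we may linearize at one fixed steady state and absorb the variation of the coefficients in the remainder. It remains to stabilize a single autonomous operator $\mcA$. For this we construct a finite-rank projection $Q$ whose kernel is a stable subspace of $\mcA$ and whose range consists of functions vanishing outside $\omega$. The feedback $-(\mcA+I)Q$ is then supported in $\omega$. The closed-loop operator equals $\mcA$ on the kernel of $Q$ and $-I$ on its range.

The ingredients have earlier sources. Separating finitely many unstable modes is classical \cite{Tr}. Moving a state into the stable subspace by changing it only on a subdomain is an idea of Fursikov \cite{Fu}; see also \cite{FG}. Switching between controllers designed at frozen operating points is known as gain scheduling \cite{RS}, and the staircase method also uses the compactness of the path. From \cite{PBB} we keep the weighted Sturm--Liouville form, the independence of the eigenfunctions on $\omega$, and the construction of steady states from their boundary slopes (which follows \cite{CBD}). What we need from these works is proved below.

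\subsection*{Our contributions}
We combine these ideas into a shorter proof of Theorem~\ref{thm:main}. The simplifications are the following.
\begin{itemize}
\item Spectral theory is applied to one fixed operator at a time. We use neither continuity nor differentiability of spectral data along the path.
\item The linear closed-loop system splits into uncoupled equations, so there is no gain to choose and no matrix equation to solve.
\item A single contraction gives the nonlinear solution together with its bound, for all $\delta\ge1$ at once. The nonlinearity is never expanded, and its dissipativity is not used.
\end{itemize}
As in \cite{PBB}, the control is the steady-state control plus a finite-rank linear feedback.

Section~\ref{sec:prelim} fixes the notation and recalls two textbook facts. The path $\ou$ is built in Section~\ref{sec:path}, and Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Section~\ref{sec:remarks} comments on the scope of the argument.

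\section{Notations and Preliminaries}\label{sec:prelim}

All functions are real valued. The spaces $L^2$, $H_0^1$ and $H^2$ are taken over $(0,1)$, and $\mcD:=H^2\cap H_0^1$. For a compact interval $J$, put
\[
W(J):=C(J;H_0^1)\cap L^2(J;H^2)\cap H^1(J;L^2).
\]
Since $H_0^1\hookrightarrow L^\infty$, the map $\mcN:H_0^1\to L^2$ is a finite sum of bounded multilinear maps evaluated on the diagonal. Hence it is of class $C^1$ and Lipschitz on bounded sets, and
\begin{equation}\label{eq:derivative}
\mcN'(w)z=pz_x+qz,\qquad p:=-\alpha w^\delta,\quad q:=F'(w)-\alpha\delta w^{\delta-1}w_x.
\end{equation}

By a solution of \eqref{eq:system} with $u_0\in H_0^1$ we mean, as in \cite{PBB}, a strong solution, that is, one in $W([0,T])$. There is at most one. Indeed, the Lipschitz property shows that the difference $e$ of two solutions satisfies, for some constant $\Lambda$,
\[
\tfrac12\tfrac{d}{dt}\|e\|_{L^2}^2\le-\|e_x\|_{L^2}^2+\Lambda\|e_x\|_{L^2}\|e\|_{L^2}\le\tfrac14\Lambda^2\|e\|_{L^2}^2,
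\]
and Gr\"onwall's lemma gives $e=0$. It is therefore enough to exhibit a control and a solution that satisfy \eqref{eq:tracking}.

We use two classical facts on ordinary differential equations; see \cite[Chapters 2, 5 and 6]{Te}.
\begin{itemize}
\item[(A)] The flow of a $C^\infty$ vector field on $\R^2$ is defined on an open subset of $\R\times\R^2$ and is $C^\infty$ there.
\item[(B)] Let $p,q\in C([0,1])$ and $\rho(x):=\exp\int_0^xp$. Then $L^2((0,1),\rho\,dx)$ has an orthonormal basis $(\phi_k)_{k\ge1}$ of functions in $C^2([0,1])$ such that
\[
\phi_k''+p\phi_k'+q\phi_k=\lambda_k\phi_k,\qquad\phi_k(0)=\phi_k(1)=0,
\]
where the real numbers $\lambda_k$ decrease to $-\infty$.
\end{itemize}

\section{Steady States and Their Connected Components}\label{sec:path}

\begin{lem}\label{lem:path}
If $u_0$ and $u_1$ belong to one connected component of $\mcS$, there is a path $\ou\in C^1([0,1];C^2([0,1]))$ with values in $\mcS$ such that $\ou(0)=u_0$ and $\ou(1)=u_1$.
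\end{lem}

\begin{proof}
Put $\ell(\tau):=(1-\tau)u_0+\tau u_1$ for $\tau\in[0,1]$. The continuous map $u\mapsto u_x(0)$ sends the component onto an interval, so $\ell_x(\tau,0)$ is the slope at $0$ of some steady state. Thus the solution $\psi(\tau,\cdot)$ of
\[
\psi_{xx}+\mcN(\psi)=0,\qquad \psi(\tau,0)=0,\quad \psi_x(\tau,0)=\ell_x(\tau,0),
\]
exists on all of $[0,b]$. By (A), $\psi$ is smooth on $[0,1]\times[0,b]$. The same argument at $x=1$ defines a smooth $\psi$ on $[0,1]\times[c,1]$. By uniqueness for these Cauchy problems, $\psi(\tau)=\ell(\tau)$ on $[0,b]\cup[c,1]$ when $\tau\in\{0,1\}$.

Let $h(\tau)$ be the polynomial of degree at most five whose derivatives of orders $0,1,2$ at $b$ and at $c$ agree with those of $\psi(\tau)-\ell(\tau)$. It depends linearly on these six numbers, so it is smooth in $\tau$ and vanishes for $\tau\in\{0,1\}$. The required path is $\ou:=\psi$ on $[0,b]\cup[c,1]$ and $\ou:=\ell+h$ on $[b,c]$.
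\end{proof}

\section{Approximate Controllability Between Steady States via Frozen Coefficients}\label{sec:proof}

\subsection{Reduction of the problem}
Fix the path of Lemma~\ref{lem:path} and set
\[
\of(\tau):=-\ou_{xx}(\tau)-\mcN(\ou(\tau)),\qquad L:=1+\max_{0\le\tau\le1}\|\ou_\tau(\tau)\|_{L^2}.
\]
Since $\ou(\tau)\in\mcS$, we have $\chi_\omega\of=\of$. Let $\mcK$ be a bounded operator on $L^2$ with $\chi_\omega\mcK=\mcK$. The functions
\begin{equation}\label{eq:control}
u(t):=\ou(\epsilon t)+z(t),\qquad f(t):=\of(\epsilon t)+\mcK z(t)
\end{equation}
satisfy the differential equation in \eqref{eq:system} exactly when
\begin{equation}\label{eq:error}
z_t=z_{xx}+\mcN(\ou(\epsilon t)+z)-\mcN(\ou(\epsilon t))-\epsilon\ou_\tau(\epsilon t)+\mcK z.
\end{equation}

Until the proof of Theorem~\ref{thm:main}, we fix $\sigma\in[0,1]$ and write
\[
w:=\ou(\sigma),\qquad \mcA z:=z_{xx}+\mcN'(w)z=z_{xx}+pz_x+qz\quad(z\in\mcD),
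\]
with the continuous coefficients $p,q$ of \eqref{eq:derivative}. Then \eqref{eq:error} becomes $z_t=(\mcA+\mcK)z+\mcR(t,z)$, where
\begin{equation}\label{eq:remainder}
\mcR(t,z):=\mcN(\ou(\epsilon t)+z)-\mcN(\ou(\epsilon t))-\mcN'(w)z-\epsilon\ou_\tau(\epsilon t).
\end{equation}
The constants implicit in $\lesssim$ and $\sim$ below depend only on $\mcA$ and $\omega$.

\subsection{Spectral analysis of the frozen operator}
Take $\rho$, $\phi_k$ and $\lambda_k$ from (B). Orthogonality refers to $\langle v,\tilde v\rangle:=\int_0^1v\tilde v\rho\,dx$, which induces an equivalent norm on $L^2$. Let $n\ge0$ be the number of eigenvalues greater than $-1$, and put
\[
E:=\operatorname{span}\{\phi_1,\dots,\phi_n\},\qquad\text{so that}\quad\lambda_k\le-1\ \text{ for }k>n.
\]

With $\mu:=1+\|q\|_{L^\infty}$, the form $a(v,\tilde v):=\int_0^1\bigl(v_x\tilde v_x+(\mu-q)v\tilde v\bigr)\rho\,dx$ is an equivalent inner product on $H_0^1$. Integration by parts gives $a(v,\phi_k)=(\mu-\lambda_k)\langle v,\phi_k\rangle$. The $\phi_k$ thus form a complete orthogonal system for $a$ as well, and Parseval's identity reads $a(v,v)=\sum_k(\mu-\lambda_k)\langle v,\phi_k\rangle^2$. In particular,
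\begin{equation}\label{eq:norm}
\|v\|_{H_0^1}^2\sim\sum_{k>n}|\lambda_k|\langle v,\phi_k\rangle^2\qquad\text{for }v\in H_0^1\cap E^\perp.
\end{equation}

\begin{lem}\label{lem:projection}
There is a finite-rank projection $Q$ on $L^2$, bounded from $L^2$ into $\mcD$, whose kernel is $E^\perp$ and whose range consists of functions vanishing outside $\omega$.
\end{lem}

\begin{proof}
Let $E_0:=\{\phi\in E:\phi=0\text{ on }\omega\}$. The differential operator $\mcA$ maps $E_0$ into itself and is symmetric on $E$. If $E_0\ne\{0\}$, then $E_0$ therefore contains an eigenfunction. This is impossible, because a nonzero solution of $\phi''+p\phi'+q\phi=\lambda\phi$ cannot vanish on an interval. So $E_0=\{0\}$.

Let $\theta(x):=(x-b)^2(c-x)^2\chi_\omega(x)$. Then $\theta\in W^{2,\infty}(0,1)$, so $\theta E\subset\mcD$. Since $E_0=\{0\}$, we have $\langle\theta\phi,\phi\rangle>0$ for every nonzero $\phi\in E$. Hence $\theta E$ has dimension $n$ and meets $E^\perp$ only at $0$. As $E^\perp$ is closed and has codimension $n$, it follows that $L^2=\theta E\oplus E^\perp$. Take for $Q$ the projection onto $\theta E$ along $E^\perp$.
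\end{proof}

\subsection{Decomposition of the linear closed-loop system}
We choose the feedback
\begin{equation}\label{eq:feedback}
\mcK:=-(\mcA+I)Q.
\end{equation}
It is a bounded finite-rank operator on $L^2$, and $\chi_\omega\mcK=\mcK$ because $\mcA$ is a differential operator.

\begin{lem}\label{lem:linear}
There is $M\ge1$ with the following property. For every interval $J=[t_0,t_1]$, every $v\in H_0^1$ and every $r\in C(J;L^2)$, the problem
\[
z_t=(\mcA+\mcK)z+r,\qquad z(t_0)=v,
\]
has a solution $z=Z(v,r)\in W(J)$ that depends linearly on $(v,r)$ and satisfies
\begin{equation}\label{eq:linear}
\|z\|_{C(J;H_0^1)}\le M\bigl(\|v\|_{H_0^1}+\|r\|_{C(J;L^2)}\bigr).
\end{equation}
\end{lem}

\begin{proof}
We take $z:=g+y$, where $g$ has values in the range of $Q$, $y$ has values in $E^\perp$, and
\begin{align}
g_t&=-g+Qr,&g(t_0)&=Qv,\label{eq:g}\\
y_t&=\mcA y+(I-Q)r,&y(t_0)&=(I-Q)v.\label{eq:y}
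\end{align}
Then $Qz=g$, and so $z_t=\mcA z-(\mcA+I)g+r=(\mcA+\mcK)z+r$, as required.

The solution of \eqref{eq:g} is
\[
g(t)=e^{-(t-t_0)}Qv+\int_{t_0}^te^{-(t-s)}Qr(s)\,ds.
\]
It lies in $C^1(J;\mcD)$, and $\|g(t)\|_{H_0^1}\lesssim\|v\|_{L^2}+\|r\|_{C(J;L^2)}$.

To solve \eqref{eq:y}, note that $(I-Q)v\in H_0^1\cap E^\perp$ and $(I-Q)r(t)\in E^\perp$. For $k>n$, let $v_k$ and $r_k(t)$ be their coefficients along $\phi_k$, and let $y_k$ solve $y_k'=\lambda_ky_k+r_k$ with $y_k(t_0)=v_k$. Multiplying by $2|\lambda_k|y_k$ and using Young's inequality, we find
\begin{equation}\label{eq:mode}
\bigl(|\lambda_k|y_k^2\bigr)'+\lambda_k^2y_k^2\le r_k^2.
\end{equation}
Thus $\max_J|\lambda_k|y_k^2$ and $\int_J\lambda_k^2y_k^2\,dt$ are both at most $|\lambda_k|v_k^2+\int_Jr_k^2\,dt$, which is summable in $k$ by \eqref{eq:norm} and Parseval's identity. Hence $y:=\sum_{k>n}y_k\phi_k$ converges in $C(J;H_0^1)$, and the termwise series for $\mcA y$ and $y_t$ converge in $L^2(J;L^2)$. So does the series for $y_{xx}=\mcA y-py_x-qy$. Therefore $y$ belongs to $W(J)$ and solves \eqref{eq:y}.

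Finally, since $\lambda_k^2\ge|\lambda_k|$, inequality \eqref{eq:mode} also gives
\[
|\lambda_k|y_k(t)^2\le|\lambda_k|v_k^2+\int_{t_0}^te^{-(t-s)}r_k(s)^2\,ds.
\]
Summing over $k>n$ and using \eqref{eq:norm}, we obtain $\|y(t)\|_{H_0^1}^2\lesssim\|v\|_{H_0^1}^2+\|r\|_{C(J;L^2)}^2$. No constant depends on $J$, so \eqref{eq:linear} follows.
\end{proof}

\subsection{Existence and the tracking estimate}
We first follow the path near the frozen point $\sigma$.

\begin{lem}\label{lem:local}
There are $\eta>0$ and an open neighbourhood $U$ of $\sigma$ in $[0,1]$ with the following property. Suppose that $\epsilon>0$, $J=[t_0,t_1]$ and $v\in H_0^1$ satisfy
\[
[\epsilon t_0,\epsilon t_1]\subset U\qquad\text{and}\qquad d:=2M\bigl(\|v\|_{H_0^1}+L\epsilon\bigr)\le\eta.
\]
Then \eqref{eq:error}, with the feedback \eqref{eq:feedback}, has a solution $z\in W(J)$ such that $z(t_0)=v$ and $\|z\|_{C(J;H_0^1)}\le d$.
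\end{lem}

\begin{proof}
By continuity of $\mcN'$, choose $\eta>0$ such that
\[
\|\mcN'(\tilde w)-\mcN'(w)\|_{\mathcal L(H_0^1,L^2)}\le\frac1{2M}\qquad\text{whenever }\|\tilde w-w\|_{H_0^1}\le2\eta,
\]
and let $U:=\{\tau\in[0,1]:\|\ou(\tau)-w\|_{H_0^1}<\eta\}$. By \eqref{eq:remainder}, the derivative of $\mcR(t,\cdot)$ at $z$ is $\mcN'(\ou(\epsilon t)+z)-\mcN'(w)$. So, for $t\in J$ and $\|z\|_{H_0^1},\|\tilde z\|_{H_0^1}\le\eta$,
\begin{equation}\label{eq:lipschitz}
\|\mcR(t,z)-\mcR(t,\tilde z)\|_{L^2}\le\frac1{2M}\|z-\tilde z\|_{H_0^1},\qquad\|\mcR(t,0)\|_{L^2}\le L\epsilon.
\end{equation}
Consider $\Phi(z):=Z\bigl(v,\mcR(\cdot,z(\cdot))\bigr)$ on the closed ball of radius $d$ about $0$ in $C(J;H_0^1)$. By \eqref{eq:linear} and \eqref{eq:lipschitz},
\[
\|\Phi(z)\|_{C(J;H_0^1)}\le M\Bigl(\|v\|_{H_0^1}+L\epsilon+\frac d{2M}\Bigr)=d.
\]
The same estimates and the linearity of $Z$ show that $\Phi$ is Lipschitz with constant $1/2$. Its fixed point lies in $W(J)$ by Lemma~\ref{lem:linear}, and is the desired solution.
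\end{proof}

It remains to join finitely many of these pieces.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\sigma$ ranges over $[0,1]$, the sets $U$ of Lemma~\ref{lem:local} form an open cover of $[0,1]$. By the Lebesgue number lemma, there is an integer $m$ such that each interval $[\frac{j-1}m,\frac jm]$, $1\le j\le m$, lies in one of them. Let $\mcK_j$, $M_j$ and $\eta_j$ be the corresponding feedback and constants. Define
\[
C_0:=0,\qquad C_j:=2M_j(C_{j-1}+L),\qquad C:=C_m,\qquad\epsilon_0^*:=\min_{1\le j\le m}\frac{\eta_j}{C_j}.
\]
None of these depends on $\epsilon$, and $C_j$ increases with $j$.

Let $0<\epsilon\le\epsilon_0^*$ and $t_j:=j/(m\epsilon)$. Start from $z(0)=0$, and suppose that $z$ has been constructed up to time $t_{j-1}$, with $\|z(t_{j-1})\|_{H_0^1}\le C_{j-1}\epsilon$. Then
\[
2M_j\bigl(\|z(t_{j-1})\|_{H_0^1}+L\epsilon\bigr)\le C_j\epsilon\le\eta_j.
\]
Lemma~\ref{lem:local} therefore continues $z$ to $[t_{j-1},t_j]$ as a solution of \eqref{eq:error} with $\mcK=\mcK_j$, and $\|z(t)\|_{H_0^1}\le C_j\epsilon$ there. The pieces agree at the junctions, so after $m$ steps we have $z\in W([0,1/\epsilon])$ with $\|z(t)\|_{H_0^1}\le C\epsilon$ for all $t$. As in \eqref{eq:control}, put $u(t):=\ou(\epsilon t)+z(t)$ and
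\begin{equation}\label{eq:final}
f(t):=\of(\epsilon t)+\mcK_j\bigl(u(t)-\ou(\epsilon t)\bigr),\qquad t_{j-1}\le t<t_j.
\end{equation}
Then $f\in L^2((0,1/\epsilon)\times(0,1))$, the function $u$ is the solution of \eqref{eq:system} with this control, and \eqref{eq:tracking} holds.

For the last assertion, let $T_{\widehat\delta}:=\max\{1/\epsilon_0^*,\,C/\widehat\delta\}$. Given $T\ge T_{\widehat\delta}$, apply \eqref{eq:tracking} with $\epsilon=1/T$ at $t=T$.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

\subsection{The form of the control}
The feedback in \eqref{eq:final} has finite rank and changes at most $m-1$ times, however small $\epsilon$ is. The control may jump at these times. By contrast, the control in \cite{PBB} belongs to $H^1(0,T;L^2)$, as is observed there in a remark. That additional property is not part of Theorem~\ref{thm:main}, and we do not claim it for \eqref{eq:final}.

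\subsection{Other nonlinearities}
We used three properties of $\mcN$. The steady-state equation is a smooth second-order ordinary differential equation. The map $\mcN:H_0^1\to L^2$ is $C^1$ and Lipschitz on bounded sets. Its derivative at a steady state is a first-order differential operator with continuous coefficients. All three hold for $\mcN(v)=G(v)v_x+F(v)$ with any $F,G\in C^\infty(\R)$. Theorem~\ref{thm:main} therefore holds for these nonlinearities as well, with the same proof and without sign or growth conditions.

\end{document}
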